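# Brave Induction in Pieces: when a solver for small observations suffices

Claude

*Autonomous unpublished manuscript*

**Abstract** A hypothesis that bravely covers two observations need not cover their conjunction. This paper determines when large observations can nevertheless be learned through small ones. We consider background knowledge that labels hidden individuals disjunctively and derives observable atoms from labels. Hypotheses label the visible individuals. A learner must cover most noise-free observations on at most $k$ visible individuals, where $k$ is fixed. It reaches the hypothesis class only through a black-box solver for constraints on $t$ individuals, and its cost must be independent of the size of the population. For solvers that approximately minimize error, we prove a collapse. If the background knowledge has bounded width, then $t=2$ suffices for every $k$, at a cost linear in the VC dimension for each fixed accuracy. Otherwise every $t$ leads to exponential cost for some $k$. For solvers that only find consistent hypotheses there is no collapse: a given $t\ge2$ suffices exactly when there is a quasi-near-unanimity polymorphism of arity $t+1$. Both theorems follow from linear-versus-exponential dichotomies that hold for every finite set of relations and every $t$.

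**Keywords** brave induction · incomplete information · query complexity · bounded width

## 1 Introduction

### 1.1 Conjunction of Observations

In *brave induction* (Sakama and Inoue 2009), a hypothesis $H$ covers an observation $O$ under background knowledge $B$ if some minimal model of $B\wedge H$ satisfies $O$. Different parts of $O$ may hold in different minimal models, so covering the parts does not amount to covering the whole. Sakama and Inoue single out this property as the one that distinguishes brave induction from cautious and explanatory induction (their Proposition 2.6). They also note that it obstructs incremental computation.

*Example 1.1* Students come from three regions, and a hypothesis predicts a student's region from an enrolment record. A guest has no record. The background knowledge is

$$
\begin{aligned}
&p_1(guest)\vee p_2(guest)\vee p_3(guest)\leftarrow,\\
&\mathit{differ}(x,y)\leftarrow p_a(x)\wedge p_b(y)\qquad(a\ne b).
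\end{aligned}
$$

Let $O=\{\mathit{differ}(1,guest),\ \mathit{differ}(2,guest),\ \mathit{differ}(3,guest)\}$. Every hypothesis covers any two of these atoms. A hypothesis that puts the three students in three different regions does not cover $O$.

The example defeats one method, which is to cut an observation into parts and cover each part. It leaves open whether a better method exists.

### 1.2 Learning with a Solver

Suppose that an induction system is available for some hypothesis class, but accepts only constraints on at most $t$ individuals. We call it a *$t$-solver*. An ordinary supervised learner has $t=1$, and a system trained on pairs has $t=2$. A learner may invent any inputs for the solver, call it adaptively, and combine the answers in any way. Can it learn from larger observations?

We distinguish two kinds of solver. A *strict* solver satisfies all its input constraints or reports failure, as in the original formulation of brave induction. A *tolerant* solver satisfies nearly as many as the best hypothesis in the class. Cost accounts for observations, calls and the precision requested. It is measured against a bound $d$ on the VC dimension, and may not depend on the size of the population.

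### 1.3 Width of Background Knowledge

Background knowledge of the form in Example 1.1 is given by a finite set $\Lambda$ of relations on the labels. The set $\Lambda$ has *bounded width* if local consistency checking decides its constraint satisfaction problem (Feder and Vardi 1998). Horn constraints and 2-colouring have bounded width. Parity constraints and 3-colouring do not.

For noise-free observations with at most $k$ visible individuals and any number of hidden ones, we prove the following.

1. If $\Lambda$ has bounded width, a tolerant 2-solver suffices for every fixed $k$. Error $\varepsilon$ is reached at cost $d\cdot2^{O(1/\varepsilon)}$.
2. If $\Lambda$ does not have bounded width, then for every $t$ there are $k$ and $\varepsilon>0$ for which learning with tolerant $t$-solvers costs $2^{\Omega(d)}$.
3. For $t\ge2$, a strict $t$-solver suffices for every $k$ if $\Lambda$ has a quasi-near-unanimity polymorphism of arity $t+1$. Otherwise the cost is $2^{\Omega(d)}$ for some $k$ and $\varepsilon>0$.

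Thus, with a tolerant solver, pairs suffice whenever pieces of any fixed size suffice. Tolerance can also save an exponential amount of work on data that contain no noise. The lower bounds concern black-box access and use no complexity assumption.

### 1.4 Outline of the Paper

Section 2 defines the framework. Section 3 gives the learning procedures, and Section 4 proves the lower bounds. Section 5 derives the classification. Section 6 discusses earlier work and the limits of the results, and Section 7 concludes.

## 2 Brave Induction with a Solver

### 2.1 Logical Framework

Let $A$ be a finite set of at least two *labels*. A *language* is a finite set of nonempty relations on $A$. A *template* $\Lambda$ is a language containing equality. Individuals are either *visible* or *hidden*, and the visible ones form a finite set $X$. The background knowledge $B_\Lambda$ consists of the clauses

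$$\textstyle\bigvee_{a\in A}p_a(y)\leftarrow\qquad\text{for each hidden individual }y,\tag{1}$$

$$r(x_1,\dots,x_m)\leftarrow p_{a_1}(x_1)\wedge\dots\wedge p_{a_m}(x_m)\qquad\text{for }r\in\Lambda,\ (a_1,\dots,a_m)\in r.\tag{2}$$

A *hypothesis* is a function $h:X\to A$, identified with the facts $p_{h(x)}(x)$. It may be represented by rules or in any other way. An *observation* is a finite set of ground atoms with predicates from $\Lambda$. Its *size* is the number of visible individuals in it, which we assume to be positive.

**Proposition 2.1** *(coverage) A hypothesis $h$ bravely covers $O$ under $B_\Lambda$ iff $h$ extends to the hidden individuals so that, for every atom $r(\bar z)\in O$, the labels of $\bar z$ form a tuple of $r$.*

*Proof* Choose one label for each hidden individual, add the facts of $h$, and close under (2). The result is a model. Every model contains a set of this form, and different choices give incomparable sets. These sets are therefore exactly the minimal models. □

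A *constraint* $(R;\bar x)$ consists of a relation $R$ and a tuple of distinct visible individuals. It is satisfied by $h$ if $h(\bar x)\in R$. By Proposition 2.1, an observation amounts to a constraint whose relation is *pp-definable* in $\Lambda$, that is, definable by conjunction and existential quantification. Every pp-definable relation arises in this way.

Let $\Gamma_k(\Lambda)$ be the language of nonempty pp-definable relations of arity at most $k$. Learning from observations of size at most $k$ is learning from constraints over $\Gamma_k(\Lambda)$. In Sections 3 and 4, $\Gamma$ is an arbitrary language with arities at most $k$. Implicit constants may depend on $A$, $\Gamma$, $k$ and $t$.

### 2.2 Solvers and Learners

For a distribution or a finite list $Q$ of constraints, $\mathrm{err}_Q(h)$ is the proportion violated by $h$. The *dimension* $\dim C$ of a class of hypotheses is the VC dimension of their graphs, viewed as subsets of $X\times A$.

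**Definition 2.1 (solvers)** A *$t$-solver* for a class $C$ receives a finite list $Q$ of constraints of arity at most $t$, with arbitrary relations.

- A *strict* solver returns a member of $C$ satisfying all of $Q$, or reports that there is none. It has parameter $d$ if $\dim C\le d$.
- A *tolerant* solver also receives $\gamma\in(0,1]$. It returns $h\in C_\gamma$ such that $\mathrm{err}_Q(h)\le\mathrm{err}_Q(c)+\gamma$ for all $c\in C$. Here the classes $C_\gamma\supseteq C$ are fixed in advance. It has parameter $d$ if $\dim C_\gamma\le d/\gamma^2$ for all $\gamma$.

Any answers meeting these conditions are allowed, and they may depend on earlier calls.

A system that minimizes error over $C$ is a tolerant solver with $C_\gamma=C$. The larger classes also admit systems that add exceptions to a hypothesis when more precision is requested.

**Definition 2.2 (learner)** A *learner* for $\Gamma$ is given $X$, $d\ge1$ and $\varepsilon\in(0,1)$. It draws independent constraints over $\Gamma$ from a distribution $D$, and calls a solver with parameter $d$ for an unknown class $C$. Whenever some $c^*\in C$ has $\mathrm{err}_D(c^*)=0$, it must output, with probability at least $2/3$, a hypothesis $h$ with $\mathrm{err}_D(h)\le\varepsilon$.

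Its *cost* is at most $q=q(d,\varepsilon)$ if, for every $X$, it makes at most $q$ draws and $q$ calls, and uses only tolerances $\gamma\ge1/q$.

The output need not belong to $C$. The learner sees the complete table of each answer. Its computation and the lengths of its lists are unrestricted.

**Definition 2.3 (easy and hard)** For a given kind of solver, $\Gamma$ is *easy* if some learner has cost $O(d)$ for each fixed $\varepsilon$. It is *hard* if there are $\varepsilon,\alpha>0$ such that every learner has $q(d,\varepsilon)>2^{\alpha d}$ for all large $d$.

### 2.3 Polymorphisms and Width

For $f:A^n\to A$ and a matrix $M$ with $n$ columns, $f(M)$ is the tuple obtained by applying $f$ to each row. The operation $f$ is a *polymorphism* of $\Lambda$ if $f(M)\in r$ whenever $r\in\Lambda$ and all columns of $M$ lie in $r$. A nonempty relation is pp-definable iff all polymorphisms preserve it (Geiger 1968).

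Choose a unary polymorphism $e$ with $e\circ e=e$ and with image $A_0$ as small as possible. The relations $e(r)$ form the *core* $\Lambda_0$ on $A_0$. Every unary polymorphism of the core is an automorphism. If a pp-formula defines $R$ in $\Lambda$, it defines $e(R)\subseteq R$ in $\Lambda_0$. Let $\Lambda_0^+$ be $\Lambda_0$ together with the relations $\{a\}$ for $a\in A_0$.

Formally, $\Lambda$ has bounded width if a Datalog program recognizes the unsatisfiable finite sets of constraints over $\Lambda$. This holds for $\Lambda$ iff it holds for $\Lambda_0^+$ (Larose and Zádori 2007), and it is decidable (Barto and Kozik 2014).

Consider a finite set of constraints on variables $v$ with nonempty domains $A_v$. Suppose that each relation projects onto $A_v$ at each of its variables $v$. A *closed path* is a sequence $v_0,K_1,v_1,\dots,K_l,v_l=v_0$ in which $v_{j-1}$ and $v_j$ occur in the constraint $K_j$. The set is *cycle-consistent* if, for every closed path and every $a\in A_{v_0}$, there are values $a=a_0,a_1,\dots,a_l=a$ with each $(a_{j-1},a_j)$ in the projection of $K_j$ onto $(v_{j-1},v_j)$.

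We use two known theorems.

**Theorem 2.2** *(Kozik 2021) Let $\Lambda$ have bounded width. A cycle-consistent set of constraints on $A_0$ has a solution if its domains and relations are preserved by all polymorphisms of $\Lambda_0^+$.*

**Theorem 2.3** *(Barto and Kozik 2014; Valeriote 2009; see Fei 2025, Theorem 3.2) Suppose that $\Lambda$ does not have bounded width. Then there are $A'\subseteq A_0$, a nontrivial finite abelian group $G$ and a surjection $\varphi:A'\to G$ such that, for every $\beta\in G$, the relation $\varphi(x)+\varphi(y)+\varphi(z)=\beta$ on $A'$ is pp-definable in $\Lambda_0^+$.*

## 3 Computation

### 3.1 A Procedure for Tolerant Solvers

Fix $t$. A *pattern* assigns labels to between one and $t$ coordinates of a tuple. Let $\kappa$ be the number of patterns for tuples of length $k$. For a tuple $u$, let $\Phi(u)$ be the 0/1 vector indicating the patterns that $u$ matches. For a distribution $P$ on tuples, let $\Phi(P)$ be the expectation of $\Phi$. Put $K_R=\mathrm{conv}\,\Phi(R)$, and let $\mathrm{dist}(P,R)$ be the Euclidean distance from $\Phi(P)$ to $K_R$.

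Thus $\mathrm{dist}(P,R)=0$ means that some distribution on $R$ agrees with $P$ on every set of at most $t$ coordinates.

**Definition 3.1 (rounding)** An *$(\varepsilon,\delta)$-rounding* for $\Gamma$ is a random operation $f:A^n\to A$, for some $n$, with the following property. If $R\in\Gamma$ and $\mathrm{dist}(P,R)\le\delta$, then
$$\Pr[f(M)\notin R]\le\varepsilon,$$
where the $n$ columns of $M$ are drawn from $P$, independently of each other and of $f$. The language is *$t$-roundable* if for every $\varepsilon>0$ it has such a rounding with some $\delta>0$.

Given an $(\varepsilon/20,\delta)$-rounding with $\delta\le1$, put
$$T=\left\lceil\frac{20(\kappa+2)}{\varepsilon\delta^2}\right\rceil,\qquad\gamma=\frac1{3\kappa T}.$$
The procedure PIECES performs Steps 1–3 for $i=0,\dots,T-1$, and then Step 4.

**Step 1: Computing residuals.** For a constraint $o=(R;\bar x)$, put $z_i(o)=\sum_{j=1}^i\Phi(h_j(\bar x))$. Let $y_i(o)$ be the point of $iK_R$ nearest to $z_i(o)$, and put $w_i(o)=z_i(o)-y_i(o)$. The entries of $w_i(o)$ lie in $[-T,T]$.

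**Step 2: Constructing pieces.** Draw $o$ from $D$ and select one of its patterns $\sigma$, each with probability $1/\kappa$. If none is selected, produce a trivially true constraint. Otherwise produce "$\bar x$ does not match $\sigma$" with probability $(1+w_i(o)_\sigma/T)/2$, and "$\bar x$ matches $\sigma$" with the remaining probability. This defines a distribution $D_i$ on constraints of arity at most $t$.

**Step 3: Generalization.** Call the solver with tolerance $\gamma$ on a fresh sample from $D_i$ of size $O((d/\gamma^2+\log T)/\gamma^2)$. Let $h_{i+1}$ be its answer.

**Step 4: Combination.** Draw $f$ from the rounding, and draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,T\}$. Output $h(x)=f(h_{i_1}(x),\dots,h_{i_n}(x))$.

The pieces of Step 2 need not be true of $c^*$. This is why the solver must be tolerant.

**Theorem 3.1** *(soundness) PIECES reaches error $\varepsilon$ with probability at least $4/5$, at cost $d\cdot\mathrm{poly}(1/\varepsilon,1/\delta)$.*

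*Proof* Which of $s$ given pieces a hypothesis violates is determined by its graph on at most $t|A|s$ points. By Sauer's lemma, the sets of pieces violated by members of $C_\gamma$ have VC dimension $O(d/\gamma^2)$. By uniform convergence (Anthony and Bartlett 1999), with probability at least $9/10$ all $T$ samples estimate the errors of all members of $C_\gamma$ within $\gamma$. Assume this event. Then $\mathrm{err}_{D_i}(h_{i+1})\le\mathrm{err}_{D_i}(c^*)+3\gamma$.

Up to a term independent of $h$, $\mathrm{err}_{D_i}(h)$ equals $\mathbb E_o\langle w_i,\Phi(h(\bar x))\rangle/(\kappa T)$. Hence
$$\mathbb E_o\langle w_i,\ \Phi(h_{i+1}(\bar x))-\Phi(c^*(\bar x))\rangle\le1.\tag{3}$$
By convexity, $y_i+\Phi(c^*(\bar x))\in(i+1)K_R$. Therefore
$$\|w_{i+1}\|^2\le\|w_i+\Phi(h_{i+1}(\bar x))-\Phi(c^*(\bar x))\|^2.$$
Expanding and using (3) gives $\mathbb E\|w_{i+1}\|^2\le\mathbb E\|w_i\|^2+2+\kappa$. So $\mathbb E\|w_T\|^2\le(\kappa+2)T$.

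Let $P_o$ be the empirical distribution of $h_1(\bar x),\dots,h_T(\bar x)$. Then $\mathrm{dist}(P_o,R)=\|w_T(o)\|/T$. This exceeds $\delta$ with probability at most $(\kappa+2)/(T\delta^2)\le\varepsilon/20$. On $o$, Step 4 applies $f$ to independent columns from $P_o$. The expected error of the output is thus at most $\varepsilon/10$. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/10$. □

### 3.2 Rounding under Bounded Width

In this subsection $t=2$. Two sets of tuples *agree* if every pattern matched by a member of one is matched by a member of the other.

**Lemma 3.2** *Let $\Lambda$ have bounded width. For all $k$ and $n$ there is $f_n:A^n\to A$ such that $f_n(M)\in R$ whenever $R\in\Gamma_k(\Lambda)$ and the set of columns of $M$ agrees with some $R'\subseteq R$.*

*Proof* Take one variable for each $v\in A^n$, with the set of entries of $v$ as its domain. For every triple $(R,R',M)$ as in the statement, impose $R'$ on the rows of $M$. If two rows coincide, the corresponding coordinates are equal throughout $R'$, so the repetition can be dropped.

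By agreement, each relation projects onto the domains. Consider a closed path through $v_0,\dots,v_l$ and a value $a=v_0[i]$. Each pair $(v_{j-1}[i],v_j[i])$ occurs in a column of the relevant matrix, and hence in a tuple of the relevant $R'$. So the constraints are cycle-consistent.

Apply $e$ to all domains and relations, and close them under the polymorphisms of $\Lambda_0^+$. Both steps commute with projection. For a given closed path, the values that can return to themselves are closed under these polymorphisms and include the generators of the domain. Cycle-consistency is therefore preserved. The closure of $e(R')$ lies in $e(R)\subseteq R$. Theorem 2.2 gives a solution, which is the required $f_n$. □

To apply the lemma, we take a sample large enough to show all frequent patterns and small enough to miss all rare ones. A random sample size achieves this.

**Proposition 3.3** *(rounding from pairs) If $\Lambda$ has bounded width, then for $t=2$ the language $\Gamma_k(\Lambda)$ has an $(\varepsilon,\delta)$-rounding with $\delta=2^{-O(1/\varepsilon)}$.*

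*Proof* Put $\ell=\lceil6\kappa|A|^k/\varepsilon\rceil$ and $\delta=\varepsilon/(\kappa2^{\ell+1})$. Choose $j$ uniformly from $\{1,\dots,\ell\}$, and apply $f_n$ to the first $n=2^j$ of $2^\ell$ columns.

Let $\mathrm{dist}(P,R)\le\delta$. Take a distribution $\lambda$ on $R$ with $\|\Phi(P)-\Phi(\lambda)\|\le\delta$, and put $R_j=\{u:\lambda(u)\ge1/n\}$. By Lemma 3.2, failure requires that the $n$ columns do not agree with $R_j$.

A pattern matched by some $u\in R_j$ is missed by all the columns with probability at most $\exp(-n\lambda(u))+n\delta$. Any other pattern is matched by some column with probability at most $n\delta+\sum_{u\notin R_j}n\lambda(u)$. Put $\psi(z)=z$ for $z<1$ and $\psi(z)=\exp(-z)$ for $z\ge1$. Given $j$, the failure probability is at most
$$\kappa\Bigl(2^j\delta+\sum_{u\in R}\psi(2^j\lambda(u))\Bigr).$$
For every $z\ge0$ we have $\sum_j\psi(2^jz)\le2+\sum_{i\ge0}\exp(-2^i)<3$. Averaging over $j$ bounds the failure probability by $\kappa(2^\ell\delta+3|A|^k/\ell)\le\varepsilon$. □

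### 3.3 A Procedure for Strict Solvers

Let $R^{[t]}$ be the set of tuples whose restriction to any set of at most $t$ coordinates extends to a tuple of $R$.

**Definition 3.2 (splittable)** A language $\Gamma$ is *$t$-splittable* if some $g:A\to A$ satisfies $g(R^{[t]})\subseteq R$ for all $R\in\Gamma$.

**Proposition 3.4** *(learning by splitting) A $t$-splittable language is easy for strict $t$-solvers, with one call.*

*Proof* Draw $O(d/\varepsilon^2)$ constraints, and give the solver all their projections onto at most $t$ coordinates. Since $c^*$ satisfies these, the solver returns some $c\in C$. By uniform convergence, with probability at least $2/3$ we have $c(\bar x)\in R^{[t]}$ for all but a proportion $\varepsilon$ of $D$. Output $g\circ c$. □

## 4 Query Complexity

This section shows that whenever the procedures of Section 3 do not apply, every learner has exponential cost.

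### 4.1 Random Populations

Fix an integer $q$ and a finitely supported distribution $\pi$ on triples $(R,P,\lambda)$. Here $R\in\Gamma$, $P$ is a distribution on all tuples of the arity of $R$, and $\lambda$ is a distribution on $R$. For $f:A^q\to A$, put
$$\mathrm{fail}_\pi(f)=\Pr[f(M)\notin R],$$
where the triple is drawn from $\pi$ and $M$ has $q$ independent columns from $P$.

A *random population* with $N$ blocks is built as follows.

1. For each block $b$, independently draw $(R_b,P_b,\lambda_b)$ from $\pi$. The block has one position for each coordinate of $R_b$.
2. Name the positions by a uniformly random bijection onto an initial segment $X$ of the integers. Let $\bar x_b$ be the names in block $b$, and let $D$ be uniform on the constraints $(R_b;\bar x_b)$.
3. Draw $c^*(\bar x_b)$ from $\lambda_b$, and draw $c_1(\bar x_b),\dots,c_q(\bar x_b)$ from $P_b$. All these draws are independent.

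Then $\mathrm{err}_D(c^*)=0$. We call $c_1,\dots,c_q$ the *decoys*. A run of a learner of cost $q$ is *blind* if every answer is either a report of failure or a hypothesis differing from some decoy on at most $s$ individuals. Here $s$ is independent of $N$.

**Lemma 4.1** *Suppose that, for all large $N$, a blind run on the random population reaches error at most $\varepsilon$ with probability at least $1/2$. Then some $f:A^q\to A$ has $\mathrm{fail}_\pi(f)\le(2|A|)^k\varepsilon$.*

*Proof* Call $(c_1(x),\dots,c_q(x))$ the *profile* of $x$. Let $M_b$ be the matrix whose rows are the profiles in block $b$. Condition on the triples, the matrices $M_b$, the tables of the decoys, and the learner's coins. The naming is now uniform among the bijections that respect profiles.

The output is determined by at most $q$ draws and $q$ answers, each with $N^{O(1)}$ possible values. So it belongs to a set $\mathcal H$ of size $N^{O(1)}$ that is fixed by the conditioning. The exponent depends on $q$ and $s$.

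Fix $h\in\mathcal H$. Let $f_h(v)$ be a most frequent value of $h$ among the individuals with profile $v$, and arbitrary if there are none. Only a bounded number of blocks contain a profile shared by fewer than $2k|A|$ individuals. For any other block, revealing its names one at a time shows that
$$\Pr[h(\bar x_b)=f_h(M_b)]\ge(2|A|)^{-k}.$$
Let $\eta(f)$ be the proportion of blocks with $f(M_b)\notin R_b$. It follows that
$$\mathbb E\,\mathrm{err}_D(h)\ge(2|A|)^{-k}\eta(f_h)-o(1).$$

Exchanging two names changes $\mathrm{err}_D(h)$ by at most $2/N$. Revealing all names one at a time therefore gives a martingale with at most $kN$ differences, each bounded by $2/N$. By Azuma's inequality, the error falls $N^{-1/3}$ below its mean with probability at most $\exp(-N^{1/3}/(8k))$. A union bound over $\mathcal H$ leaves a probability of $o(1)$.

Finally, remove the conditioning. There are finitely many operations $f$, and $\eta(f)\to\mathrm{fail}_\pi(f)$ in probability for each of them. So, with probability $1-o(1)$, the output has error at least $(2|A|)^{-k}\min_f\mathrm{fail}_\pi(f)-o(1)$. □

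### 4.2 Tolerant Solvers

**Theorem 4.2** *(dichotomy for tolerant solvers) Let $\Gamma$ be a language and $t\ge1$. If $\Gamma$ is $t$-roundable, it is easy for tolerant $t$-solvers. Otherwise it is hard.*

*Proof* The first part is Theorem 3.1. For the second, take $\varepsilon_0>0$ such that no $(\varepsilon_0,\delta)$-rounding exists for any $\delta>0$. Put $\varepsilon=\varepsilon_0/(2|A|)^k$. Suppose that a learner has cost $q=q(d,\varepsilon)\le2^{\alpha d}$, where $\alpha$ is a small constant and $d$ is large. Put
$$\delta=\frac1{3t\kappa q},\qquad L=\ln(20q).$$

*The population.* For each pair $(R,P)$ with $\mathrm{dist}(P,R)\le\delta$, consider the random $q$-ary operations that fail on it with probability at most $\varepsilon_0$. They form a closed subset of a simplex. These subsets have empty intersection, so finitely many of them do. The minimax theorem gives a distribution $\pi$ on those finitely many pairs such that
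$$\mathrm{fail}_\pi(f)>\varepsilon_0\quad\text{for all }f:A^q\to A.\tag{4}$$
Attach to each pair a distribution $\lambda$ on $R$ with $\|\Phi(P)-\Phi(\lambda)\|\le\delta$, and form the random population.

*The solver.* Let $C=\{c^*\}$ and $s_\gamma=5kt^2L/\gamma^2$. Let $C_\gamma$ consist of $c^*$ and all hypotheses differing from some decoy on at most $s_\gamma$ individuals. If their graphs shatter $m$ points, then
$$2^m\le1+q\sum_{j\le2s_\gamma}\binom mj.$$
This gives $m=O(s_\gamma+\log q)=O(L/\gamma^2)$. Hence $\dim C_\gamma\le d/\gamma^2$ when $\alpha$ is small and $d$ is large.

Let $(Q,\gamma)$ be the $i$-th call. Let $\omega_b$ be the proportion of $Q$ that mentions block $b$, so that $\sum_b\omega_b\le t$. Put $\tau=\gamma^2/(5tL)$. Call $b$ *heavy* if $\omega_b>\tau$, and *light* otherwise. The heavy blocks contain at most $kt/\tau=s_\gamma$ individuals.

For a labelling $z$ of the heavy blocks, let $F(z)$ be the expected error on $Q$ when each light block is labelled independently from $\lambda_b$. Let $z^*$ be the first minimizer of $F$ in a fixed order. Let $h_i$ equal $z^*$ on the heavy blocks and $c_i$ on the light ones. The solver returns $h_i$ if
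$$\mathrm{err}_Q(h_i)\le\mathrm{err}_Q(c^*)+\gamma,\tag{5}$$
and returns $c^*$ otherwise. For every outcome of the construction, this is a tolerant solver with parameter $d$.

*The comparison.* Consider the blind run in which $h_i$ is always returned. Given the triples and the naming, its $i$-th call is independent of $c_i$ and $c^*$. Condition on the triples, the naming and this call.

Relabelling a light block $b$ changes the error on $Q$ by at most $\omega_b$, and $\sum_{b\text{ light}}\omega_b^2\le t\tau$. By the bounded differences inequality (McDiarmid 1989), a deviation of $\gamma/3$ from the mean in a given direction has probability at most $\exp(-2\gamma^2/(9t\tau))\le\exp(-L)$. Conditioning also on the values of $c^*$ on the heavy blocks, we obtain
$$\mathrm{err}_Q(c^*)\ge F(z^*)-\gamma/3$$
except with probability at most $\exp(-L)$.

A constraint of $Q$ meets at most $t$ blocks, each in at most $t$ positions. On these positions, $P_b$ and $\lambda_b$ differ in total variation by at most $\kappa\delta$. Hence $\mathbb E\,\mathrm{err}_Q(h_i)\le F(z^*)+t\kappa\delta\le F(z^*)+\gamma/3$. Thus
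$$\mathrm{err}_Q(h_i)\le F(z^*)+2\gamma/3$$
except with probability at most $\exp(-L)$.

So (5) holds at every call except with probability at most $2q\exp(-L)=1/10$. When it does, the real and blind runs coincide. The blind run therefore succeeds with probability at least $2/3-1/10>1/2$. Lemma 4.1, with $s=s_{1/q}$, contradicts (4). □

If the learner uses a single tolerance $\gamma$ independent of $d$, we may take $C=C_\gamma$ in this proof. The lower bound then holds for solvers that always answer within $C$, with $\alpha$ depending on $\gamma$.

### 4.3 Strict Solvers

**Theorem 4.3** *(dichotomy for strict solvers) Let $\Gamma$ be a language and $t\ge1$. If $\Gamma$ is $t$-splittable, it is easy for strict $t$-solvers. Otherwise it is hard.*

*Proof* The first part is Proposition 3.4. For the second, let $\pi$ be uniform on the pairs $(R,u)$ with $R\in\Gamma$ and $u\in R^{[t]}$. Take $P$ to be the point mass at $u$, and $\lambda$ to be uniform on $R$. All decoys are then equal to $c_1$. Choose $\varepsilon>0$ so that $(2|A|)^k\varepsilon$ is less than the probability of a single pair. Suppose that a learner has cost $q\le2^{\alpha d}$.

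Put $s=\lfloor(d-1)/2\rfloor$. Let $E$ be the set of hypotheses differing from $c_1$ on at most $s$ individuals, and let $C=E\cup\{c^*\}$. Then $\dim C\le2s+1\le d$. The solver returns the first member of $E$ satisfying its input $Q$. If there is none, it returns $c^*$ when $c^*$ satisfies $Q$, and reports failure otherwise. In the blind run, it reports failure whenever no member of $E$ satisfies $Q$.

Given the triples and the naming, each call of the blind run is independent of $c^*$. Fix a call $Q$ that no member of $E$ satisfies. Start with $h=c_1$ and repeat the following step. Take the first constraint violated by $h$, reveal $c^*$ on the blocks it meets, and make $h$ equal to $c^*$ on those blocks.

Each step changes at most $kt$ labels, so at least $s/(kt)$ steps begin with $h\in E$. At each step, $c^*$ already equals $h$ on the revealed blocks. On each new block, the at most $t$ relevant labels of $h$ extend to a tuple of $R_b$. So, with conditional probability at least $|A|^{-kt}$, $c^*$ equals $h$ on the whole constraint and violates it. Therefore
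$$\Pr[c^*\text{ satisfies }Q]\le\bigl(1-|A|^{-kt}\bigr)^{s/(kt)}.$$

For small $\alpha$ and large $d$, this is at most $1/(10q)$. The two runs then coincide with probability at least $9/10$. By Lemma 4.1 and the choice of $\varepsilon$, some $f$ fails on no pair $(R,u)$. The map $g(a)=f(a,\dots,a)$ shows that $\Gamma$ is $t$-splittable. □

## 5 Classification of Background Knowledge

### 5.1 Observations with Hidden Individuals

**Theorem 5.1** *(collapse to pairs) Let $\Lambda$ be a template.*

1. *If $\Lambda$ has bounded width, then for every $k$ there is a learner for $\Gamma_k(\Lambda)$ that uses a tolerant 2-solver and has cost $d\cdot2^{O(1/\varepsilon)}$.*
2. *Otherwise, for every $t\ge1$, the language $\Gamma_{t+1+|A|}(\Lambda)$ is hard for tolerant $t$-solvers.*

*Proof* (1) Combine Proposition 3.3 and Theorem 3.1.

(2) Take $A'$, $G$ and $\varphi$ from Theorem 2.3. Using a constant that $\varphi$ maps to $0$, the ternary equations define negation and addition. So for each $\beta\in G$, the equation
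$$\varphi(x_1)+\dots+\varphi(x_{t+1})=\beta\tag{6}$$
has a pp-definition in $\Lambda_0^+$. Introduce free variables $z_a$ for $a\in A_0$, and replace each atom $x\in\{a\}$ by $x=z_a$. Add the atoms $r(z_{a_1},\dots,z_{a_m})$ for all $r\in\Lambda$ and $(a_1,\dots,a_m)\in e(r)$. Read in $\Lambda$, the new formula defines a relation $R_\beta$ of arity $t+1+|A_0|$. It contains every solution of (6), extended by $z_a=a$.

The relations $R_\beta$ are pairwise disjoint. Indeed, suppose that a tuple lies in two of them, and apply $e$ to it and to both sets of witnesses. The map $a\mapsto e(z_a)$ is a unary polymorphism of the core, hence an automorphism. Applying its inverse gives a tuple satisfying (6) for two different values of $\beta$, which is impossible.

Choose one preimage under $\varphi$ for each element of $G$. Let $P$ draw $x_1,\dots,x_{t+1}$ independently and uniformly from these preimages, and set $z_a=a$. Conditioning on (6) does not change the distribution of any $t$ coordinates. So $\mathrm{dist}(P,R_\beta)=0$ for all $\beta$. No random tuple lies in each of two disjoint relations with probability at least $2/3$. Hence there is no $(1/3,\delta)$-rounding, and Theorem 4.2 applies. □

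*Example 5.1* Pairs cannot be replaced by single individuals. Inequality on two labels has bounded width. For $t=1$, the uniform distribution on $\{00,11\}$ is at distance zero from this relation. Every operation gives equal values to equal rows, so the relation is hard for tolerant 1-solvers.

An operation $f$ is a *quasi-near-unanimity* operation if, for all $x$ and $y$,
$$f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y)=f(x,\dots,x).$$

**Theorem 5.2** *(hierarchy for strict solvers) Let $t\ge2$. If $\Lambda$ has a quasi-near-unanimity polymorphism of arity $t+1$, then every $\Gamma_k(\Lambda)$ is easy for strict $t$-solvers. Otherwise some $\Gamma_k(\Lambda)$ is hard.*

*Proof* By Theorem 4.3, it suffices to determine when all $\Gamma_k(\Lambda)$ are $t$-splittable. We follow the argument of Baker and Pixley (1975).

Let $f$ be such a polymorphism, and put $g(a)=f(a,\dots,a)$. Let $R$ be pp-definable, and let $u\in R^{[j]}$ with $j\ge t$. Given $j+1$ coordinates, select $t+1$ of them. For each selected coordinate, take a tuple of $R$ equal to $u$ on the other $j$. Applying $f$ to these tuples gives a tuple of $R$ equal to $g(u)$ on all $j+1$ coordinates. Smaller sets of coordinates are covered because $g$ preserves $R$. Hence $g(R^{[j]})\subseteq R^{[j+1]}$, and the $k$-th iterate of $g$ splits $\Gamma_k(\Lambda)$.

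Conversely, let $U\subseteq A^{t+1}$ consist of the tuples that are constant except in at most one position. Let $u_v$ be the majority value of $v\in U$. The relation
$$R=\{(f(v))_{v\in U}: f\text{ is a polymorphism of arity }t+1\}$$
is preserved by all polymorphisms, so it is pp-definable. Any $t$ members of $U$ show their majority values at a common position, and projection onto that position is a polymorphism. Hence $u\in R^{[t]}$. If $g$ splits $\Gamma_{|U|}(\Lambda)$, then $g(u)\in R$. A polymorphism witnessing this is a quasi-near-unanimity operation. □

Table 1 compares the two kinds of solver. Equality is included in each template.

**Table 1** Least $t$ that suffices for observations of every fixed size

| Template | Strict | Tolerant |
|---|---|---|
| $x\ne y$, two labels | 2 | 2 |
| $x_1\vee\dots\vee x_m$ $(m\ge3)$, $\{0\}$, $\{1\}$ | $m$ | at most 2 |
| $z=x\wedge y$, $\{0\}$, $\{1\}$ | none | at most 2 |
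| $x\ne y$, three labels | none | none |

The first template is preserved by majority. The second is preserved by "at least two of $m+1$". In the second and third, the singletons force a splitting map to be the identity. This fails for $t<m$ in the second case. It fails for every $t$ in the third, which defines $\neg(x_1\wedge\dots\wedge x_{t+1})$. The last template is that of Example 1.1.

### 5.2 Fixed Languages on Two Labels

An application may use only some of the pp-definable relations. On two labels, every such choice can be classified. Call $R$ *$t$-facial* if it is the zero set of a nonnegative function that is a sum of real functions of at most $t$ coordinates each. This can be tested by linear programming.

**Theorem 5.3** *(two labels) Let $\Gamma$ be a language on $\{0,1\}$ and $t\ge2$. If $\Gamma$ has bounded width, or all its relations are $t$-facial, it is easy for tolerant $t$-solvers. Otherwise it is hard.*

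*Proof* Bounded width is covered by Theorem 5.1. If $R$ is $t$-facial, choose $w$ so that $\langle w,\Phi(u)\rangle$ is zero on $R$ and at least one elsewhere. Then $P$ gives mass at most $\|w\|\,\mathrm{dist}(P,R)$ to the complement of $R$. So the identity operation is a rounding for small enough $\delta$.

Now suppose that $\Gamma$ does not have bounded width and that $R\in\Gamma$ is not $t$-facial. Neither a constant, nor $\wedge$, nor $\vee$, nor majority is a polymorphism. By Post's (1941) classification, every polymorphism has the form $\sum_{i\in I}x_i+b$ modulo 2, with $|I|$ odd.

Consider the convex hull of all vectors $\Phi(u)$, and its smallest face containing the barycentre of $\Phi(R)$. The tuples on this face form a $t$-facial relation, which must properly contain $R$. The barycentre lies in the relative interior of the face. So some rational distribution $P$ has $\mathrm{dist}(P,R)=0$ and gives positive mass to a tuple outside $R$. Let $M$ be a matrix with an even number $n$ of columns, whose empirical distribution is $P$.

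Take one variable for each $v\in\{0,1\}^n$. Impose each $R'\in\Gamma$ on the rows of every matrix with $n$ columns from $R'$. Also impose $R$ on the rows of every column permutation of $M$. Under the random assignment $v\mapsto v[i]$, with $i$ uniform, the tuple of each constraint has a distribution at distance zero from its relation.

Assume that $\Gamma$ is $t$-roundable. Take a rounding whose failure probability is less than the reciprocal of the number of constraints, and apply it to independent copies of this assignment. With positive probability, all constraints are satisfied. A solution is a polymorphism $f=\sum_{i\in I}x_i+b$ that maps every column permutation of $M$ into $R$. If $b=1$, negation is a polymorphism, so we may assume $b=0$.

If $|I|=1$, all columns of $M$ lie in $R$, a contradiction. If $|I|\ge3$, then $x+y+z$ is a polymorphism, so $R$ is a coset of a subspace $W$. Since $n$ is even, $|I|<n$. Exchanging a column inside $I$ with one outside shows that any two columns differ by an element of $W$. All columns thus lie in one coset, as does the sum of an odd number of them. That coset is $R$, again a contradiction. Theorem 4.2 completes the proof. □

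*Example 5.2* The statement "exactly $j$ of these $m$ individuals are positive" is the zero set of $(x_1+\dots+x_m-j)^2$, so pairs suffice for it. In contrast, the two parity relations of arity $t+1$ together are hard for $t$-solvers. Every arity is therefore needed for some fixed language. The collapse in Theorem 5.1 arises because observations may be conjoined and may mention hidden individuals.

## 6 Discussion

### 6.1 Brave Induction and Weak Supervision

Sakama and Inoue (2009) determine the complexity of existence and verification for propositional brave induction. Law et al. (2018) compare the complexity and generality of several frameworks for learning answer set programs. In those analyses the hypothesis language is given explicitly. Here it is arbitrary and is reached through a solver, which isolates the effect of the background knowledge.

The closest earlier learning algorithm is that of Sabato and Tishby (2012). They use boosting to solve multi-instance learning with a supervised learner, which corresponds to $t=1$ and one particular language. Wang et al. (2023) and He and Li (2025) give conditions under which logical supervision determines the true labels. Our goal is coverage, and our question is how many calls it requires. To our knowledge, the collapse to pairs and the dichotomies for solvers of every arity are new.

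### 6.2 Constraint Satisfaction

Both boundaries in Section 5.1 are familiar. Feder and Vardi (1998) introduced bounded width and related near-unanimity to *strict width*. Barto (2016) proved a collapse of the hierarchy of local consistency tests. Barto and Kozik (2016) proved that almost satisfiable instances of bounded width can be almost solved by semidefinite programming, which also uses pairwise information. These theorems concern explicitly given instances. A learner must also label individuals it has never seen, and our lower bounds must cover arbitrary adaptive use of the solver.

Several ideas in the proofs come from earlier work. The algebra rests on Theorems 2.2 and 2.3. The residual argument is Blackwell's (1956) approachability. Rounding at a random scale appears in Zwick (1998), Kun et al. (2012) and Barto and Kozik (2016). The principle that a failure of rounding yields a lower bound appears, in other models, in Raghavendra (2008) and Yoshida (2011). Random answers that conceal the target are used against boosting by Karbasi and Larsen (2024). Facial sets are studied by Geiger et al. (2006).

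### 6.3 Further Issues

The results have the following limits.

- The background knowledge has the form (1)–(2), and hypotheses give one label to each visible individual.
- The size $k$ is fixed. The constants grow quickly with $k$, and we do not show that the dependence on $\varepsilon$ is optimal.
- The lower bounds use very large populations. They concern learners that must work for every class and solver, and do not exclude algorithms that exploit a particular class.
- Theorem 4.2 lets the solver use its tolerance. We have not proved the lower bound for solvers that are promised to return an exact minimizer within $C$.
- On more than two labels, we give no procedure for deciding whether an arbitrary fixed language is $t$-roundable. The conditions of Theorems 4.3 and 5.1–5.3 are decidable.

## 7 Conclusion

Brave coverage is not closed under conjunction. For the background knowledge and black-box model considered here, this paper determines when that failure prevents learning through small observations. With a strict solver, no efficient method succeeds on more languages than splitting followed by a fixed relabelling. With a tolerant solver, pairs suffice for every template of bounded width, and no fixed size suffices for any other template. Extending the classification to disjunctive hypotheses and to exact minimizers remains open.

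## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Baker, K. A. and Pixley, A. F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143, 165–174.

Barto, L. (2016). The collapse of the bounded width hierarchy. *Journal of Logic and Computation*, 26(3), 923–943.

Barto, L. and Kozik, M. (2014). Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM*, 61(1), Article 3.

Barto, L. and Kozik, M. (2016). Robustly solvable constraint satisfaction problems. *SIAM Journal on Computing*, 45(4), 1646–1669.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1–8.

Feder, T. and Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 28(1), 57–104.

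Fei, Y. (2025). Unbounded-width CSPs are untestable in a sublinear number of queries. arXiv:2510.27012.

Geiger, D. (1968). Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27, 95–100.

Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics*, 34(3), 1463–1492.

He, H.-Y. and Li, M. (2025). A learnability analysis on neuro-symbolic learning. arXiv:2503.16797.

Karbasi, A. and Larsen, K. G. (2024). The impossibility of parallelizing boosting. In: *Proceedings of the 35th International Conference on Algorithmic Learning Theory*.

Kozik, M. (2021). Solving CSPs using weak local consistency. *SIAM Journal on Computing*, 50(4), 1263–1286.

Kun, G., O'Donnell, R., Tamaki, S., Yoshida, Y. and Zhou, Y. (2012). Linear programming, width-1 CSPs, and robust satisfaction. In: *Proceedings of the 3rd Innovations in Theoretical Computer Science Conference*.

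Larose, B. and Zádori, L. (2007). Bounded width problems and algebras. *Algebra Universalis*, 56, 439–466.

Law, M., Russo, A. and Broda, K. (2018). The complexity and generality of learning answer set programs. *Artificial Intelligence*, 259, 110–146.

McDiarmid, C. (1989). On the method of bounded differences. In: *Surveys in Combinatorics* (pp. 148–188), Cambridge University Press.

Post, E. L. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? In: *Proceedings of the 40th ACM Symposium on Theory of Computing*.

Sabato, S. and Tishby, N. (2012). Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13, 2999–3039.

Sakama, C. and Inoue, K. (2009). Brave induction: a logical framework for learning from incomplete information. *Machine Learning*, 76(1), 3–35.

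Valeriote, M. (2009). A subalgebra intersection property for congruence distributive varieties. *Canadian Journal of Mathematics*, 61(2), 451–464.

Wang, K., Tsamoura, E. and Roth, D. (2023). On learning latent models with multi-instance weak supervision. arXiv:2306.13796.

Yoshida, Y. (2011). Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. In: *Proceedings of the 43rd ACM Symposium on Theory of Computing*.

Zwick, U. (1998). Finding almost-satisfying assignments. In: *Proceedings of the 30th ACM Symposium on Theory of Computing*.
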